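# Neural Active Learning Beyond Random Sampling Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of saving labels with neural networks, in stream-based and pool-based active learning. Statistical theory promises exponential savings whenever the disagreement coefficient $\theta$ is small, and recent work pursues such savings with efficiently trained, over-parameterized networks. This paper addresses the question: "Can a polynomial-time learner obtain the label savings that a neural network target permits?" The answer is no for every width $k\ge2$. We construct noise-free pools in dimension $d$, labeled by one-hidden-layer ReLU networks, on which $\theta=O(kd)$ and $O(kd)$ labels determine all the others. Unless $\mathsf{NP}=\mathsf{RP}$, every polynomial-time learner needs $\Omega(1/\epsilon)$ labels on these pools, whatever model it trains. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, it needs $\Omega(d^{1-\delta}/\epsilon)$ labels for any fixed $k$ and $\delta>0$, which is essentially the rate of passive learning. The savings are efficiently attainable for $k=1$, or if $\mathsf{NP}=\mathsf{RP}$, so the boundary is exact. We also obtain a nearly tight regret-label trade-off for streams, an extension to every depth under a margin condition, and a minimax version for one neuron with binary weights.

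## 1 Introduction

An active learner chooses which instances to have labeled, in the hope of needing far fewer labels than a passive learner. In the stream-based setting it makes this choice as each instance arrives. In the pool-based setting it may select any instance from an unlabeled collection. Without noise, a passive learner generally needs a number of labels proportional to $1/\epsilon$ to reach error $\epsilon$. An active learner replaces this factor by roughly $\theta\log(1/\epsilon)$, where $\theta$ is the disagreement coefficient [11, 17].

Two lines of work seek such savings for neural networks (NNs). The first trains wide networks by gradient descent and analyzes them through the neural tangent kernel (NTK) [3, 4, 26]. In particular, Ban et al. [3] remove the reduction to bandits in order to lower both the running time and the label complexity. The second works directly with a class of networks or regression functions, and gives bounds in terms of its disagreement coefficient [23, 27].

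Each line has a limitation. The NTK algorithms are efficient, but their bounds involve data-dependent kernel quantities, which need not be small when the target is a small network. The class-based algorithms exploit a small target, but they optimize over a non-convex class. Passive learning suggests that one might have both advantages, since NP-hardness of training can often be avoided by training a larger model [8, 21].

**Table 1:** Label complexity and regret on our instances, for fixed $k\ge2$ and $\delta>0$. Here $\theta=O(d)$, and $Q\ge d$ is the label budget for $T$ rounds. The last row assumes $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Without the factor $d^{1-\delta}$, it needs only $\mathsf{NP}\ne\mathsf{RP}$.

| Learner | Labels for error $\epsilon$ | Stream regret |
|---|---|---|
| Random queries, polynomial time | $O(d/\epsilon)$ | $O(dT/Q)$ |
| Active, unbounded time | $O(d)$ | $O(d\log d)$, using $O(d\log d)$ labels |
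| Active, polynomial time | $\Omega(d^{1-\delta}/\epsilon)$ | $\Omega(d^{1-\delta}T/Q)$ |

In this paper, we prove that the two advantages cannot be combined in general (Table 1). The lower bounds allow any query rule and any output model. Our ideas and contributions are as follows.

*Methodology.* (1) We show that $O(kd)$ labeled points force any ReLU network of width $k$, with arbitrary real weights, to encode the solution of a given Boolean formula. These labels can be computed without solving the formula. (2) We add a tail of many light points. One of them has an exceptional label, and its position is a hash of the solution. An unbounded learner can deduce this position. (3) Until a learner queries the exceptional point, we can simulate it without knowing the solution. Any advantage over random search therefore reveals the solution.

*Theoretical analysis.* First, we show that random search of the tail is optimal among polynomial-time learners, including the leading constant (Theorem 5.2). Second, we obtain a dichotomy: any polynomial saving in $1/\epsilon$ for width $k\ge2$ is equivalent to $\mathsf{NP}=\mathsf{RP}$, while exponential savings are efficient for $k=1$ (Corollary 5.3). Third, we prove a $\sqrt T$ barrier for streams on which unbounded learners have bounded regret and label cost (Theorem 5.4). Finally, we extend the separation to deep networks and to the minimax label complexity (Theorems 5.5 and 5.6).

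## 2 Related Work

The algorithm CAL [11] queries a point when two hypotheses consistent with the data disagree on it. Hanneke bounded its label complexity through $\theta$ [17], and showed that passive learners for VC classes can be turned into asymptotically better active learners [16]. General algorithms of this kind are implemented with optimization oracles [6, 13]. Polynomial-time algorithms are known for halfspaces, both under log-concave marginals [2] and on arbitrary pools with a margin [15]. Zhu and Nowak [27] prove disagreement-based bounds for deep networks. Sekhari et al. [23] use an online regression oracle for prediction, but their query rule optimizes over the class, and they list computational efficiency as an open direction.

The closest published hardness result for active learning is due to Price and Zhou [22]. For an explicitly listed class $H$, they compete with the optimal label complexity within a factor $O(\log|H|)$, and show that improving this factor is NP-hard. Their algorithm takes time polynomial in $|H|$, and they ask whether structure can avoid this. For networks, we show that polynomial time costs a factor of nearly $1/\epsilon$. Dasgupta's lower bound of $1/\epsilon$ [12] also hides one exceptional point, but it is information-theoretic and has large $\theta$.

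Classical NP-hardness results for learning restrict the output model [8, 21], and there are barriers to removing this restriction [1]. Blanc et al. [7] avoid these barriers by also limiting the number of samples. For a class built from SAT, they rule out polynomial-time learners with logarithmically many samples. Brukhim et al. [9] construct a bandit class in which two queries suffice but finding the best action is NP-hard. We share with both works the idea of placing a formula in the accessible data and its solution in the remaining data. We realize it with ordinary ReLU networks, against any polynomial label budget.

Our proofs also borrow two techniques. Encoding a Boolean choice by two hidden units goes back to Blum and Rivest [8]. Our decoder is the many-bit hard-core argument of Goldreich and Levin [14], and Sivakumar [24] used a related list-decoding step to solve uniquely satisfiable formulas. The main new ingredient is the rigidity argument of Appendix A.

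## 3 Problem Definition

We consider two classes and the 0-1 loss. Let $\sigma(a)=\max\{a,0\}$. The class of width-$k$ networks on $\mathbb R^d$, with unrestricted real parameters, is
$$
\mathcal H_k=\Big\{\mathbf x\mapsto \mathbb 1\Big\{c+\sum_{j=1}^k a_j\,\sigma(\langle\mathbf w_j,\mathbf x\rangle+c_j)>0\Big\}\Big\}.
$$

**Assumption 3.1.** The marginal $\mathcal D$ is supported on a finite pool. Its points and masses are rational and are given to the learner. The label of $\mathbf x$ is $h^*(\mathbf x)$ for an unknown $h^*\in\mathcal H_k$.

Labels are deterministic, so every Tsybakov noise condition holds. A learner is *efficient* if it is randomized and runs in time polynomial in the size of its input and in the horizon $T$.

**Stream-based.** In round $t\in[T]$, the learner sees $\mathbf x_t\sim\mathcal D$, predicts its label, and decides whether to query it. The Bayes error is zero, so the population cumulative regret $\mathbf R(T)$ is the expected number of mistakes. We write $\mathbf N(T)$ for the expected number of queries.

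**Pool-based.** Given a budget $Q$, the learner adaptively queries at most $Q$ pool points and outputs an arbitrary labeling $\widehat h$ of the pool. It *succeeds* if $\mathcal D(\widehat h\ne h^*)\le\epsilon$. Our pools have size $\mathrm{poly}(d,1/\epsilon)$. The lower bounds therefore also cover learners that only sample from $\mathcal D$, run in time $\mathrm{poly}(d,1/\epsilon)$, and output an efficiently computable classifier.

**Disagreement coefficient.** For a class $\mathcal H$ containing $h^*$, let
$$
\theta=\sup_{r>0}\frac1r\,\mathcal D\big\{\mathbf x:\ \exists h\in\mathcal H,\ \mathcal D(h\ne h^*)\le r,\ h(\mathbf x)\ne h^*(\mathbf x)\big\}.
$$
We replace $\theta$ by $1$ if it is smaller. If $\mathcal H$ has VC dimension $\nu$, then CAL succeeds with probability $0.9$ using
$$
O\big(\theta\,(\nu\log(2\theta)+\log\log(1/\epsilon))\log(1/\epsilon)\big)\tag{3.1}
$$
labels [17, Theorem 5.1]. For $\mathcal H_k$ we have $\nu=O(kd\log(kd))$ [5].

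The dependence of $\theta$ on the target is necessary. For $k\ge2$, a thin slab can isolate any point of a finite pool, so the bound of [12] applies to the worst target in $\mathcal H_k$.

## 4 Proposed Construction and Algorithms

The parameters are a formula length $n$, a width $k\ge2$, a number of blocks $B\ge1$, and a tail size $M=2^m$ with $3\le m\le n$. We set
$$
\epsilon=\frac1{16(M+1)},\qquad \eta=\frac1{100\,m\,k^{c_0}},
$$
where $c_0\ge1$ is the absolute constant of Lemma A.1.

**Circuit.** A *formula* is a CNF formula described by $n$ bits. A *solution* is a satisfying assignment $\omega\in\mathbb F_2^n$ that is zero on unused variables. Let $\mathcal U_n$ be the set of formulas with exactly one solution.

Fix a polynomial-time constructible circuit with inputs $(\varphi,G,\omega)$, where $G\in\mathbb F_2^{m\times n}$. It outputs an accept bit, which says whether $\omega$ solves $\varphi$, and it outputs $G\omega$ on $m$ distinct gate-output wires. It uses a constant wire, numbered $0$ and carrying the value $1$, and half-adder gates. A half-adder writes the AND and the XOR of two wires on two new wires, so these gates are complete.

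Take $B$ copies of the circuit that share only the constant wire, and let $V$ be the set of all wires. The wires for $\varphi$, $G$ and the accept bit are called *public*.

**Target network.** Let $d=k+|V|+B$. Then $d\le k+Bn^{c_1}$ for an absolute constant $c_1$. Write a point of $\mathbb R^d$ as $\mathbf x=(\mathbf t,\mathbf v,\mathbf v')$. The three parts have standard bases $\{\mathbf b_j\}_{j\in[k]}$, $\{\mathbf e_i\}_{i\in V}$ and $\{\mathbf g_l\}_{l\in[B]}$. We call the first two parts the *base space* and the *wire space*.

A target is specified by $\varphi_l\in\mathcal U_n$, $G_l\in\mathbb F_2^{m\times n}$ and $\beta_l\in\{0,1\}$ for each $l\in[B]$. Run copy $l$ on $(\varphi_l,G_l,\omega_l)$, where $\omega_l$ solves $\varphi_l$. Put $s_i=1$ if wire $i$ carries $1$, and $s_i=-1$ otherwise. Define
$$
F(\mathbf x)=\sigma\big(t_1+\langle\mathbf s,\mathbf v\rangle+2\langle\boldsymbol\beta,\mathbf v'\rangle\big)+\sigma\big(t_2-\langle\mathbf s,\mathbf v\rangle\big)+\sum_{j=3}^k\sigma(t_j),
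\qquad h^*=\mathbb 1\{F>1+\eta/2\}.
$$
Let $\mathcal T\subset\mathcal H_k$ be the family of these targets. On the wire space, $F(\mathbf v)=|\langle\mathbf s,\mathbf v\rangle|$.

**Anchors.** Let $\mathbf p_j=\mathbf b_j-\sum_{j'\ne j}\mathbf b_{j'}$. The set $A$ of anchors consists of the following points, for all $j\in[k]$ and $i\in V$.

| | Label 0 | Label 1 |
|---|---|---|
| (A1) | $\mathbf b_j$ and $-\mathbf b_j/\eta$ | |
| (A2) | $\mathbf p_j\pm\mathbf b_{j'}$, for $j'\ne j$ | $\mathbf p_j+\eta\mathbf b_j$ |
| (A3) | $\mathbf p_j\pm\mathbf e_i$, for $j\ge3$ | |
| (A4) | $\pm\mathbf e_i$ | $\pm(1+\eta)\mathbf e_i$ |
| (A5), if $k\ge3$ | midpoints of the segments in Lemma A.1 | their endpoints |
| (A6) | gate vectors, and $\mathbf e_0-s_i\mathbf e_i$ for public $i$ | $\mathbf e_0+s_i\mathbf e_i$ for public $i$ |

For a gate with inputs $i_1,i_2$, AND output $i_3$ and XOR output $i_4$, the *gate vector* is
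$$
\mathbf q=\mathbf e_{i_1}+\mathbf e_{i_2}-2\mathbf e_{i_3}-\mathbf e_{i_4}-\mathbf e_0 .
$$
The sum of two bits equals twice their AND plus their XOR. Hence, for $\mathbf u\in\{\pm1\}^V$ with $u_0=1$, we have $\langle\mathbf u,\mathbf q\rangle=0$ exactly when $\mathbf u$ evaluates the gate correctly.

Substitution gives $F\le1$ in the first column and $F\ge1+\eta$ in the second. We have $B\le|A|=O(kd)$. The anchor labels can be computed from the $\varphi_l$ and $G_l$ alone.

**Light points.** Let $o_{l,1},\dots,o_{l,m}$ be the wires that carry $G_l\omega_l$. The *tail* of block $l$ consists of the $M$ points
$$
\mathbf x_{l,z}=\sum_{i=1}^m(2z_i-1)\,\mathbf e_{o_{l,i}}-m\,\mathbf e_0,\qquad z\in\{0,1\}^m .
$$
With $\mathrm{dist}$ denoting Hamming distance,
$$
\langle\mathbf s,\mathbf x_{l,z}\rangle=-2\,\mathrm{dist}(z,G_l\omega_l),\qquad\|\mathbf x_{l,z}\|_1=2m.\tag{4.1}
$$
So the point with $z=G_l\omega_l$, called the *needle*, has label $0$, and the rest of the tail has label $1$. We also include the *free point* $\mathbf g_l$, whose label is $\beta_l$.

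The marginal $\mathcal D$ spreads mass $1/2$ uniformly over $A$, and mass $1/2$ uniformly over the $B(M+1)$ tail and free points. It depends only on $(n,k,B,M)$, and not on the target. A successful learner mislabels at most $B/8$ light points.

**Decoding algorithms.** Algorithm 1 turns a learner into a list of candidates for one needle. It does not use the solution of the formula in that block. Algorithm 2 turns the list into a prediction of a parity of that solution.

> **Algorithm 1: List**
>
> **Input:** a learner with budget $Q$; a block $l$; a cap $q$; $(\varphi_l,G_l)$; and $(\varphi_{l'},G_{l'},\omega_{l'})$ for all $l'\ne l$.
> 1. Set $L=\emptyset$ and $\boldsymbol\beta=\mathbf 0$. Run the learner, stopping it if it exceeds its time bound.
> 2. Answer queries outside the tail of block $l$ with their true labels.
> 3. On each of the first $q$ queries of the form $\mathbf x_{l,z}$, add $z$ to $L$ and answer $1$. On a further such query, return $L$.
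> 4. If the output labels exactly one point $\mathbf x_{l,z}$ with $0$, add $z$ to $L$. Return $L$.

> **Algorithm 2: Predict**
>
> **Input:** $r\in\mathbb F_2^n$, and the input of Algorithm 1 except $G_l$.
> 1. Draw a uniform nonzero $a\in\mathbb F_2^m$. Draw $G_l$ uniformly subject to $G_l^\top a=r$.
> 2. Run Algorithm 1 to obtain $L$.
> 3. Return a random sign with mean $\frac1M\sum_{z\in L}(-1)^{a\cdot z}$.

## 5 Label Complexity and Regret Analysis

We first show that the instances are statistically easy for active learning and computationally easy for passive learning. All proofs are in the appendices.

**Theorem 5.1 (Upper bounds).** *For every $k\ge2$, the following hold.*

1. *Every $h^*\in\mathcal T$ has $\theta\le2|A|=O(kd)$ with respect to the whole class $\mathcal H_k$. An unbounded learner labels the pool without error using $O(kd)$ queries.*
2. *On a stream, CAL has $\mathbf R(T)\le\mathbf N(T)=O(kd\log(kd))$ for every $T$ and every $h^*\in\mathcal T$.*
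3. *An efficient passive learner succeeds on $\mathcal T$ with probability $2/3$ from $O(kd/\epsilon)$ labels. With random queries on a stream, it has $\mathbf N(T)=Q$ and $\mathbf R(T)=O(kdT/Q)$ for any $1\le Q\le T$. Every passive learner needs more than $BM/4=\Omega(B/\epsilon)$ labels.*

From now on, $k,B,M$ and $T$ are polynomially bounded functions of $n$, computable in time $\mathrm{poly}(n)$. The following is our main result.

**Theorem 5.2 (Pool-based).** *Fix any efficient learner.*

*(a) Suppose $\mathsf{NP}\ne\mathsf{RP}$, and let $B=1$ and $c>0$. For infinitely many $n$ and every budget $Q$, there is a target in $\mathcal T$ for which*
$$
\mathbb P(\text{success})\le\frac{Q+1}{M}+n^{-c}.
$$

*(b) Suppose $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. For infinitely many $n$, there is a target in $\mathcal T$ on which the learner, with budget $\lfloor BM/64\rfloor$, succeeds with probability less than $2/3$.*

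In part (a), one can query the anchors and the free point and then sample the tail without replacement. This succeeds with probability at least $(Q-|A|-1)/M$ for $Q\le M$. Since $M$ may be an arbitrarily large power of $|A|$, random search is optimal including the leading constant.

In part (b), fix $k$ and take $B=n^{\lceil c_1/\delta\rceil}$. Then $B\ge d^{1-\delta}$ for large $n$, and the learner needs $\Omega(d^{1-\delta}/\epsilon)$ labels. This nearly matches the passive rate, although $O(d)$ labels suffice statistically.

The reduction for (a) runs in time $\mathrm{poly}(n,M)$. If SAT requires randomized time $2^{n^{\Omega(1)}}$, we may therefore take $m=n^{\Omega(1)}$. The gap then becomes $O(d)$ labels against $2^{d^{\Omega(1)}}$.

**Corollary 5.3 (Dichotomy).** *For each fixed $k\ge2$, the following are equivalent.*

1. *$\mathsf{NP}=\mathsf{RP}$.*
2. *An efficient learner succeeds with probability $2/3$, on every pool and every target in $\mathcal H_k$, once its budget is at least $\mathrm{poly}(d,\theta,\log(1/\epsilon))$.*
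3. *The same holds with budget $\mathrm{poly}(d,\theta)\,\epsilon^{-(1-c)}$ for some $c\in(0,1)$.*

*For $k=1$, statement 2 holds unconditionally.*

In particular, the complexity assumption in Theorem 5.2(a) is necessary. Next, we turn to streams.

**Theorem 5.4 (Stream-based).** *Suppose $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, or suppose $B=1$ and $\mathsf{NP}\ne\mathsf{RP}$. For every efficient learner and infinitely many $n$, some target in $\mathcal T$ has*
$$
\mathbf N(T)>\frac{BM}{512}\qquad\text{or}\qquad\mathbf R(T)>\frac{T}{128(M+1)}.
$$

For a budget $Q\ge B$, let $M$ be the least power of two that is at least $512Q/B$. This gives $\mathbf R(T)=\Omega(BT/Q)$, which is the last entry of Table 1. Taking $M=\Theta(\sqrt{T/B})$ for $T\ge64B$ gives $\max\{\mathbf R(T),\mathbf N(T)\}=\Omega(\sqrt{BT})$.

For comparison, the hard-margin bounds in [3, 26] make both quantities logarithmic in $T$, up to NTK complexity terms. Theorem 5.4 shows that, in any valid bound of this form for an efficient algorithm, the complexity terms must grow polynomially with $T$ on our instances.

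The barrier also applies to neural bandits. Let one arm pay $1/2$ and the other pay $1-h^*(\mathbf x)$. An unbounded learner has regret $O(kd\log(kd))$, while an efficient learner has regret $\Omega(\sqrt T)$ unless $\mathsf{NP}=\mathsf{RP}$ (Appendix C).

For deep networks we use a margin. Let $\mathcal M_{k,\gamma}$ consist of the labelings $h$ of the pool for which some $P\in\mathbb R^{k\times d}$ with $\|P\|_2\le1$ satisfies
$$
h(\mathbf x)\ne h(\mathbf x')\ \Longrightarrow\ \|P\mathbf x-P\mathbf x'\|_2>\gamma .
$$
Consider a network of any depth with $k$ units in its first layer and 1-Lipschitz activations. Suppose the product of its spectral norms is at most $1/\gamma$ and its output has absolute value at least $1$ on the pool. Then its labeling lies in $\mathcal M_{k,\gamma}$, with $P$ equal to the normalized first layer.

**Theorem 5.5 (Any depth).** *Fix $k\ge2$ and an efficiently computable, inverse-polynomial $\gamma\le\eta/(4d)$. The anchor set can be enlarged to size $(d/\gamma)^{O(k)}$ so that $\mathcal T\subseteq\mathcal M_{k,\gamma}$ and every $h^*\in\mathcal T$ has $\theta\le(d/\gamma)^{O(k)}$ with respect to $\mathcal M_{k,\gamma}$. This many labels determine $h^*$ within $\mathcal M_{k,\gamma}$. Theorems 5.2 and 5.4 continue to hold.*

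The exponent $O(k)$ does not depend on $M$, so the gap is again an arbitrary polynomial.

Finally, we give a separation that does not refer to $\theta$. Let $\mathcal B_d$ be the class of neurons $\mathbb 1\{\langle\mathbf u,\mathbf x\rangle>b\}$ with $\mathbf u\in\{\pm1\}^d$ and $b\in\mathbb R$. These are halfspaces, so linear programming learns them passively under every marginal from $\widetilde O(d/\epsilon)$ labels [10].

**Theorem 5.6 (Minimax).** *There is a family of pools, with $d\le n^{O(1)}$ independently of $M$, on each of which an unbounded learner finds all labels of every target in $\mathcal B_d$ with $O(d^2\log M)$ queries. Unless $\mathsf{NP}=\mathsf{RP}$, every efficient learner obeys the bound of Theorem 5.2(a) on some pool of the family and some target in $\mathcal B_d$.*

Thus, for a class that is efficiently PAC learnable, no efficient learner is within a factor $\mathrm{poly}(d)\,\epsilon^{-(1-c)}$ of the optimal label complexity, for any $c>0$.

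## 6 Conclusion

We have shown that the label savings of active learning become computationally inaccessible as soon as the target network has two hidden units. Training a larger model does not help, because the difficulty lies in choosing the queries. Our pools are worst-case constructions, so the results leave room for efficient algorithms under marginals such as the Gaussian. They show that any such guarantee needs an assumption beyond a small network, clean labels and a small disagreement coefficient.

## A Proof of Theorem 5.1

### A.1 Main Lemmas

We first force the label-0 region of a network to be convex. We then use its supporting hyperplanes to recover $\mathbf s$.

**Lemma A.1 (Corners).** *There is an absolute integer $c_0\ge1$ such that, for $k\ge3$ and rational $0<\eta\le k^{-c_0}$, one can efficiently compute $2k$ segments in the base space with two properties.*

1. *$F=1$ at each midpoint and $F=1+\eta$ at each endpoint.*
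2. *Any affine function takes both positive and negative values on at most two of the segments.*

*Proof.* In the plane, let $\mathbf n_j=(1,j)$ for $j<k$ and $\mathbf n_k=(-2,-3)$. These vectors are pairwise non-parallel, and $\mathbf n_1+\mathbf n_2+\mathbf n_k=\mathbf 0$. Embed the plane in the base space by $\mathbf y\mapsto\sum_j\langle\mathbf n_j,\mathbf y\rangle\mathbf b_j$. Then $F$ becomes
$$
\Phi(\mathbf y)=\sum_j\sigma(\langle\mathbf n_j,\mathbf y\rangle),
$$
which is convex, positively homogeneous, and positive for $\mathbf y\ne\mathbf 0$.

Each line $\langle\mathbf n_j,\mathbf y\rangle=0$ thus contains two points with $\Phi=1$. This gives $2k$ distinct *corners*. Let $\mathbf c$ be a corner on line $j$, and put
$$
\mathbf n=\tfrac12\mathbf n_j+\sum_{j':\,\langle\mathbf n_{j'},\mathbf c\rangle>0}\mathbf n_{j'} .
$$
As long as no form $\langle\mathbf n_{j'},\cdot\rangle$ with $j'\ne j$ changes sign,
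$$
\Phi(\mathbf c+\mathbf y)=1+\langle\mathbf n,\mathbf y\rangle+\tfrac12|\langle\mathbf n_j,\mathbf y\rangle|.\tag{A.1}
$$
Since $\langle\mathbf n,\mathbf c\rangle=1$ and $\langle\mathbf n_j,\mathbf c\rangle=0$, the vectors $\mathbf n$ and $\mathbf n_j$ are independent. By (A.1), no small $\mathbf y\ne\mathbf 0$ has both $\Phi(\mathbf c\pm\mathbf y)\le1$. So the corners are extreme points of $\{\Phi\le1\}$, and no three are collinear.

Let $\boldsymbol\xi$ solve $\langle\mathbf n,\boldsymbol\xi\rangle=0$ and $\langle\mathbf n_j,\boldsymbol\xi\rangle=2$. Take the segment with endpoints $\mathbf c\pm\eta\boldsymbol\xi$.

All coordinates of all the $\mathbf c$ and $\boldsymbol\xi$ are ratios of integers of size $k^{O(1)}$. Hence $|\langle\mathbf n_{j'},\mathbf c\rangle|\ge k^{-O(1)}$ for $j'\ne j$, and every triangle of corners has area at least $k^{-O(1)}$. For large $c_0$, (A.1) is valid on the whole segment, which gives property 1. If a line met three segments, their corners would span a triangle of area at most $\eta k^{O(1)}$. This is impossible for large $c_0$, which gives property 2. ∎

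**Lemma A.2 (Convexity).** *If $h\in\mathcal H_k$ agrees with $h^*$ on $A$, then $h^{-1}(0)$ is convex.*

*Proof.* Write $h=\mathbb 1\{f>0\}$, where $f=c+\sum_ja_j\sigma(\ell_j)$ and the $\ell_j$ are affine. By rescaling the $\ell_j$, we may assume $a_j\in\{\pm1\}$.

Let $k\ge3$. On each segment of Lemma A.1, $f$ is positive at the endpoints and nonpositive at the midpoint, so it is not concave there. Hence some $\ell_j$ with $a_j=1$ takes both signs on that segment. There are $2k$ segments, and each $\ell_j$ serves at most two. So every $a_j$ equals $1$, and $f$ is convex.

Let $k=2$. By (A4), $h^{-1}(1)$ is not convex, so it suffices to show that one of the two regions is convex. If $a_1=a_2$, then $f$ is convex or concave. Otherwise we may write $f=c+\sigma(\ell_1)-\sigma(\ell_2)$. For $c>0$, the set $h^{-1}(0)=\{\ell_2\ge c+\sigma(\ell_1)\}$ is convex. For $c\le0$, the set $h^{-1}(1)=\{\ell_1>\sigma(\ell_2)-c\}$ is convex. ∎

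Let $E$ be the direct sum of the base space and the wire space.

**Lemma A.3 (Rigidity).** *Let $P:E\to\mathbb R^k$ be linear, and let $C=P^{-1}(C_0)$ be convex. Suppose $C$ contains the label-0 points of (A1)–(A4) and none of their label-1 points. Then there are $\mathbf u\in\{\pm1\}^V$ and a basis $\lambda_1,\dots,\lambda_k$ of the row space of $P$ such that:*

1. *each $\lambda_j$ is at most $1$ on $C$;*
2. *for $\Lambda=(\lambda_j(\mathbf b_{j'}))_{j,j'}$, every row and column of $\Lambda-I$ has $\ell_1$-norm at most $2k\eta$;*
3. *$|\lambda_1(\mathbf e_i)-u_i|\le13k\eta$ and $|\lambda_2(\mathbf e_i)+u_i|\le13k\eta$ for all $i\in V$.*

*Proof.* By (A1) and (A4), the origin is interior to $C$. For $\mathbf x\in E\setminus C$, separate $P\mathbf x$ from $P(C)$ within $P(E)$. After normalization, this gives a functional $\lambda$ in the row space of $P$ with $\lambda\le1$ on $C$ and $\lambda(\mathbf x)\ge1$. We say that $\lambda$ *cuts* $\mathbf x$. By (A1) and (A4), every such functional satisfies
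$$
-\eta\le\lambda(\mathbf b_j)\le1,\qquad|\lambda(\mathbf e_i)|\le1.\tag{A.2}
$$

Let $\lambda_j$ cut $\mathbf p_j+\eta\mathbf b_j$. If both points $\mathbf p_j\pm\mathbf y$ lie in $C$, then
$$
\lambda_j(\mathbf p_j)+|\lambda_j(\mathbf y)|\le1\le\lambda_j(\mathbf p_j)+\eta .
$$
By (A2) and (A3), it follows that
$$
|\lambda_j(\mathbf b_{j'})|\le\eta\quad(j'\ne j),\qquad|\lambda_j(\mathbf e_i)|\le\eta\quad(j\ge3).\tag{A.3}
$$
Also, $\lambda_j(\mathbf p_j)\ge1-\eta$ gives $1-k\eta\le\lambda_j(\mathbf b_j)\le1$. This proves claim 2. Since $2k\eta\le1/2$, the matrix $\Lambda$ is invertible. The row space has dimension at most $k$, so the $\lambda_j$ form a basis of it.

Fix $i$, and let $\mu=\sum_j\alpha_j\lambda_j$ cut $(1+\eta)\mathbf e_i$. Claim 2 gives $|\alpha_j-\mu(\mathbf b_j)|\le2k\eta\|\boldsymbol\alpha\|_\infty$. By (A.2), $\|\boldsymbol\alpha\|_\infty\le2$, and each $\alpha_j$ is within $5k\eta$ of $[0,1]$. Put $\rho=\lambda_1(\mathbf e_i)$ and $\rho'=\lambda_2(\mathbf e_i)$, both in $[-1,1]$. Using (A.3),
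$$
1-\eta\le\mu(\mathbf e_i)\le\sigma(\rho)+\sigma(\rho')+10k\eta+2(k-2)\eta .
$$
Hence $\sigma(\rho)+\sigma(\rho')\ge1-13k\eta>0$. The same argument for $-(1+\eta)\mathbf e_i$ gives $\sigma(-\rho)+\sigma(-\rho')\ge1-13k\eta$.

So $\rho$ and $\rho'$ have opposite signs, and both have absolute value in $[1-13k\eta,1]$. Take $u_i=\operatorname{sign}(\rho)$. ∎

**Lemma A.4 (Decoding).** *Let $h$ be a labeling of the pool that agrees with $h^*$ on $A$. Suppose some $\mathbf u\in\{\pm1\}^V$ satisfies*
$$
h(\mathbf x)=0\ \Longrightarrow\ |\langle\mathbf u,\mathbf x\rangle|<2\tag{A.4}
$$
*for all pool points $\mathbf x$ in the wire space with $\|\mathbf x\|_1\le2m$. Then $h=h^*$ on the pool, except possibly at the $B$ needles and the $B$ free points.*

*Proof.* Replacing $\mathbf u$ by $-\mathbf u$ if necessary, assume $u_0=1$. Each label-0 point $\mathbf q$ of (A6) has integer coordinates with even sum, and $\|\mathbf q\|_1\le6\le2m$. So $\langle\mathbf u,\mathbf q\rangle$ is even, and (A.4) makes it zero.

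Therefore $\mathbf u$ describes a correct evaluation of every copy of the circuit, with the prescribed $\varphi_l$ and $G_l$ and with accept bit $1$. Each $\varphi_l$ has one solution, so $\mathbf u=\mathbf s$. By (4.1) and (A.4), $h$ gives label $1$ to every tail point other than the needles. ∎

**Lemma A.5.** *If $h\in\mathcal H_k$ agrees with $h^*$ on $A$, then it agrees with $h^*$ on the pool, except possibly at the needles and the free points.*

*Proof.* Let $P$ be the first-layer weight matrix of $h$, restricted to $E$. By Lemma A.2, Lemma A.3 applies to $C=h^{-1}(0)\cap E$. For $\mathbf x\in C$ in the wire space with $\|\mathbf x\|_1\le2m$,
$$
|\langle\mathbf u,\mathbf x\rangle|\le\max\{\lambda_1(\mathbf x),\lambda_2(\mathbf x)\}+26km\eta<2 .
$$
Now apply Lemma A.4. ∎

### A.2 Label Complexity

*Proof of Theorem 5.1.* (1) If $r<1/(2|A|)$, every hypothesis within distance $r$ of $h^*$ agrees with it on $A$. By Lemma A.5, the set in the definition of $\theta$ has at most $2B$ points, each of mass at most $r$. The ratio is then at most $2B\le2|A|$. For larger $r$, it is at most $1/r\le2|A|$.

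An unbounded learner queries $A$, and then the at most $2B$ points on which the consistent networks still disagree.

(2) CAL predicts the common label when all consistent networks agree, and queries otherwise. It errs only when it queries. Once every anchor has appeared in the stream, all consistent networks agree with $h^*$ on $A$, and at most $2B$ further queries occur. By the coupon collector bound,
$$
\mathbf N(T)\le2|A|(1+\ln|A|)+2B .
$$

(3) Predict $0$ on points already seen with label $0$, and predict $1$ elsewhere. At most $Z=|A|+2B$ points have label $0$. Since $p(1-p)^Q\le1/Q$ for $p\in[0,1]$, the expected error after $Q$ random labels is at most $Z/Q$. By Markov's inequality, $3Z/\epsilon$ labels suffice. On a stream, query each round with probability $Q/T$. Each label-0 point then causes at most $T/Q$ mistakes in expectation.

For the lower bound, draw $\boldsymbol\beta$ uniformly. The bit $\beta_l$ affects only the label of $\mathbf g_l$. With at most $BM/4$ random labels, each free point is seen with probability at most $1/8$. So at least $7B/16$ free points are mislabeled in expectation. Success with probability $2/3$ would bound this number by $\frac23\cdot\frac B8+\frac B3=\frac{5B}{12}<\frac{7B}{16}$. ∎

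## B Analysis for Pool-based Setting

We use two published results.

**Lemma B.1 (Goldreich–Levin [14]; see [20, Section 2.5]).** *There is a randomized algorithm with the following guarantee. Given $\rho>0$ and access to a randomized procedure $\Psi:\mathbb F_2^n\to\{\pm1\}$, it outputs a list in time $\mathrm{poly}(n,1/\rho)$. Any fixed $\omega$ with $\mathbb E[\Psi(r)(-1)^{r\cdot\omega}]\ge\rho$, for uniform $r$, is in the list with probability at least $1/2$.*

**Lemma B.2 (Valiant–Vazirani [25]).** *There is a randomized polynomial-time map on CNF formulas that preserves unsatisfiability and sends each satisfiable formula to a uniquely satisfiable one with inverse-polynomial probability.*

Solutions can be checked. So a randomized polynomial-time algorithm that solves every $\varphi\in\mathcal U_n$ with probability $1/2$, for all large $n$, gives $\mathsf{NP}=\mathsf{RP}$. If it uses advice of polynomial length, it gives $\mathsf{NP}\subseteq\mathsf{P/poly}$, since the randomness can be fixed as further advice [18].

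Fix all inputs of Algorithm 1 except $G_l$, and let $G_l$ be uniform. Define the *advantage*
$$
\mathrm{adv}=\mathbb P(G_l\omega_l\in L)-\frac{q+1}M .
$$

**Lemma B.3 (Simulation).** *Run the learner with true labels and $\boldsymbol\beta=\mathbf 0$. Let $\mathcal E_l$ be the event that it makes at most $q$ queries in the tail of block $l$ and labels that tail correctly. Then $\mathbb P(G_l\omega_l\in L)\ge\mathbb P(\mathcal E_l)$.*

*Proof.* Use the same coins in the true run and in Algorithm 1, and suppose $\mathcal E_l$ holds. The two runs receive different answers only at the needle of block $l$. If the true run queries that needle, the simulated run makes the same query within the cap, and Line 3 records it. Otherwise the two runs coincide, and Line 4 records it. ∎

**Lemma B.4 (Recovery).** *Given $\rho>0$ with $\mathrm{adv}\ge\rho$, one can find $\omega_l$ with probability $1/2$, using $\mathrm{poly}(n,M/\rho)$ time and calls to Algorithm 1.*

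*Proof.* Let $\Psi$ be Algorithm 2, and let $r$ be uniform. Then $a$ and $G_l$ are independent, $G_l$ is uniform, and $r\cdot\omega_l=a\cdot G_l\omega_l$. For any set $L$ and any $z^*\in\mathbb F_2^m$, orthogonality of characters gives
$$
\sum_{a\ne0}\frac1M\sum_{z\in L}(-1)^{a\cdot(z+z^*)}=\mathbb 1\{z^*\in L\}-\frac{|L|}M .
$$
Since $|L|\le q+1$,
$$
\mathbb E\big[\Psi(r)(-1)^{r\cdot\omega_l}\big]\ge\frac{\mathrm{adv}}{M-1}\ge\frac\rho M .
$$
Apply Lemma B.1, and test each element of its list against $\varphi_l$. ∎

*Proof of Theorem 5.2(a).* Suppose the claim fails. Then for every large $n$ there is a budget $Q$ with success probability above $(Q+1)/M+n^{-c}$ on all targets. Necessarily $Q<M$. With $l=1$ and $q=Q$, Lemma B.3 gives $\mathrm{adv}\ge n^{-c}$ for every $\varphi_1\in\mathcal U_n$.

There are no other blocks, so Algorithm 1 needs no solution as input. Trying all $Q<M$ in Lemma B.4 solves every formula in $\mathcal U_n$ in randomized polynomial time. Hence $\mathsf{NP}=\mathsf{RP}$. ∎

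*Proof of Theorem 5.2(b).* Suppose that, for all large $n$, the learner succeeds with probability $2/3$ on every target with budget $\lfloor BM/64\rfloor$. Put $q=M/8$.

Let $\mathcal W\subseteq\mathcal U_n$ be nonempty. Draw $\varphi_1,\dots,\varphi_B$ independently and uniformly from $\mathcal W$. Draw all matrices and the index $l$ uniformly and independently. On success, at least $7/8$ of the tails are labeled correctly. In every run, at most $1/8$ of the tails receive more than $q$ queries. Also $(q+1)/M\le1/4$. By Lemma B.3, the expected advantage is at least
$$
\frac23\cdot\frac78-\frac18-\frac14=\frac5{24}>\frac15 .
$$
Fix $l$ and the other blocks so that the average advantage over $\varphi_l\in\mathcal W$ exceeds $1/5$. The advantage is at most $1$, so at least a tenth of the formulas in $\mathcal W$ have advantage at least $1/10$. Store $l$ and the other blocks, with their solutions, as advice. With this advice, Lemma B.4 solves all of these formulas.

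Start from $\mathcal W=\mathcal U_n$, remove these formulas, and repeat. Since $|\mathcal U_n|\le2^n$, the set is empty after $O(n)$ steps. The total advice has polynomial length, and trying each piece solves every formula in $\mathcal U_n$. Hence $\mathsf{NP}\subseteq\mathsf{P/poly}$. ∎

*Proof of Corollary 5.3.* Deciding whether a labeled set is consistent with $\mathcal H_k$ is in $\mathsf{NP}$. Indeed, guess the signs $a_j\in\{\pm1\}$ and which units are active at each point. What remains is a system of linear inequalities.

If $\mathsf{NP}=\mathsf{RP}$, this test can be performed efficiently with exponentially small error. It lets CAL compute its disagreement region on the pool, and extend the queried labels to a consistent labeling one point at a time. Then (3.1) gives statement 2. For $k=1$, the class consists of halfspaces and constants, so the test is a linear program.

Statement 2 implies statement 3. For the remaining implication, take $B=1$ and $M=\Theta(n^a)$. By Theorem 5.1, $d$ and $\theta$ are bounded by a polynomial in $n$ whose degree does not depend on $a$. For large $a$, the budget in statement 3 is $o(M)$. Theorem 5.2(a) then forces $\mathsf{NP}=\mathsf{RP}$, a condition equivalent to $\mathsf{NP}\subseteq\mathsf{BPP}$ [19]. ∎

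## C Analysis for Stream-based Setting

*Proof of Theorem 5.4.* Suppose that, for all large $n$ and all targets, $\mathbf N(T)\le BM/512$ and $\mathbf R(T)\le\epsilon T/8$. We build a pool-based learner.

Draw $\tau$ uniformly from $[T]$ and simulate the first $\tau-1$ rounds. Abort if more than $BM/64$ queries are requested. Otherwise, fix the coins of round $\tau$ and output the prediction that the stream learner would make on each pool point.

By Markov's inequality, the abort has probability at most $1/8$. Without the abort rule, the output has expected error $\mathbf R(T)/T\le\epsilon/8$, so its error exceeds $\epsilon$ with probability at most $1/8$. The new learner is efficient and succeeds with probability at least $3/4$.

This contradicts Theorem 5.2(b). For $B=1$, it contradicts Theorem 5.2(a), since $1/64+1/M+n^{-1}<3/4$ for large $n$. ∎

**The bandit consequence.** Read a pull of the arm paying $1-h^*(\mathbf x)$ as the prediction $0$, together with a query if the label is not yet known. Read a pull of the other arm as the prediction $1$. The bandit regret is then $\mathbf R(T)/2$. Every query is either a mistake or the first query to a label-0 point, so $\mathbf N(T)\le\mathbf R(T)+|A|+2B$.

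Take $B=1$ and $M=\Theta(\sqrt T)$, with $T$ a large enough power of $n$ that $|A|=o(\sqrt T)$. Either alternative in Theorem 5.4 gives regret $\Omega(\sqrt T)$. An unbounded learner pulls the revealing arm unless all consistent networks predict $1$, and the proof of Theorem 5.1(2) bounds its regret.

## D Proof of Theorem 5.5

Let $A_0$ be the set of label-0 points in (A1)–(A4). We add two families of anchors.

- **(A7)** For each set of at most $k+1$ points of $A_0$, a $\gamma$-net of its convex hull. These points have label $0$, because $F$ is convex.
- **(A8)** A $\gamma$-net of the set $O=\{\mathbf t:\|\mathbf t\|_\infty\le2m+1,\ \max\{t_1,t_2\}\ge3/2\}$ in the base space. These points have label $1$, because $F\ge3/2$ on $O$.

Each net is a rational grid inside a set of dimension at most $k$ and diameter $\mathrm{poly}(d)$. So there are $(d/\gamma)^{O(k)}$ anchors, and they can be computed efficiently. Their labels do not depend on the target, so Appendices B and C prove Theorems 5.2 and 5.4 for the enlarged pool.

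The first layer of $F$ has spectral norm at most $2\sqrt d$. The network $\frac2\eta(F-1-\frac\eta2)$ has absolute value at least $1$ on the pool. The product of its spectral norms is at most $4\sqrt{kd}/\eta\le1/\gamma$. Hence $\mathcal T\subseteq\mathcal M_{k,\gamma}$.

Now let $h\in\mathcal M_{k,\gamma}$ agree with $h^*$ on all anchors, and restrict its matrix $P$ to $E$. Put $C=P^{-1}(\operatorname{conv}(PA_0))$. By Carathéodory's theorem and (A7), for every $\mathbf x\in C$ the point $P\mathbf x$ is within $\gamma$ of the image of a label-0 anchor. So $C$ contains no label-1 anchor, and Lemma A.3 applies.

We verify (A.4) for the resulting $\mathbf u$. Let $\mathbf x$ be a pool point in the wire space with $\|\mathbf x\|_1\le2m$ and $|\langle\mathbf u,\mathbf x\rangle|\ge2$. Put $\mathbf y=(\lambda_j(\mathbf x))_{j\in[k]}$. By (A.2) and Lemma A.3,
$$
\|\mathbf y\|_\infty\le2m,\qquad\max\{y_1,y_2\}\ge2-26km\eta .
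$$
Let $\mathbf t=\Lambda^{-1}\mathbf y$, viewed as a point of the base space. Then $\lambda_j(\mathbf t)=\lambda_j(\mathbf x)$ for all $j$. The $\lambda_j$ span the row space of $P$, so $P\mathbf t=P\mathbf x$.

Claim 2 of Lemma A.3 gives $\|\mathbf t\|_\infty\le4m$, and then $\|\mathbf t-\mathbf y\|_\infty\le8km\eta$. Since $34km\eta\le1/2$, we have $\mathbf t\in O$. By (A8), $P\mathbf x$ is within $\gamma$ of the image of a label-1 anchor, so $h(\mathbf x)=1$.

Lemma A.4 now shows that $h$ can differ from $h^*$ only at the needles and the free points. The proof of Theorem 5.1(1) gives the bounds on $\theta$ and on the number of labels. ∎

## E Proof of Theorem 5.6

Take $B=1$ and drop the base space, so that $d=|V|+1$. Fix $\varphi\in\mathcal U_n$ and $G$. Let $\mathcal Q$ be the set of label-0 points of (A6). As in Lemma A.4, the only sign vectors on $V$ orthogonal to all of $\mathcal Q$ are $\pm\mathbf s$. The anchors are now
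$$
\tau\mathbf q\pm\tfrac12\mathbf e_i,\qquad\mathbf q\in\mathcal Q,\quad i\in V,\quad\tau\in\tfrac18\mathbb Z\cap[-m,m].
$$
There are $O(d^2m)$ of them. Keep the tail, use $2\mathbf g_1$ as the free point, and assign masses as before. This pool can be computed from $(\varphi,G)$.

**Lower bound.** Consider the target with weights $(-\mathbf s,-1)$ and threshold $1$. It gives label $0$ to all anchors, to the free point and to the needle. It gives label $1$ to the rest of the tail. So Algorithm 1 can build the pool and answer queries without knowing the solution. Lemmas B.3 and B.4 and the proof of Theorem 5.2(a) apply unchanged.

**Upper bound.** Let $(\mathbf u,b)$ be any target in $\mathcal B_d$, and let $\mathbf u_V$ be the wire part of $\mathbf u$. Query all anchors and the free point. Call $(\mathbf q,\tau)$ *revealing* if, for every $i$, the two points $\tau\mathbf q\pm\frac12\mathbf e_i$ have different labels.

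If a revealing pair exists, then $u_i$ is the sign that gives label $1$, and we set $\mathbf w=\mathbf u_V$. Otherwise we compute $\mathbf s$ by exhaustive search and set $\mathbf w=\mathbf s$.

We claim that the label of a tail point $\mathbf x$ depends only on $\langle\mathbf w,\mathbf x\rangle$. This is clear if a revealing pair exists. It is also clear if $|b|>2m$, since the labels are then constant on the tail.

So suppose there is no revealing pair and $|b|\le2m$. If $\langle\mathbf u,\mathbf q\rangle\ne0$ for some $\mathbf q\in\mathcal Q$, then $2\le|\langle\mathbf u,\mathbf q\rangle|\le6$. The grid point $\tau$ nearest to $b/\langle\mathbf u,\mathbf q\rangle$ satisfies
$$
|\tau\langle\mathbf u,\mathbf q\rangle-b|\le\tfrac6{16}<\tfrac12 ,
$$
so $(\mathbf q,\tau)$ is revealing, a contradiction. Hence $\mathbf u_V=\pm\mathbf s$, which proves the claim.

Finally, $\langle\mathbf w,\mathbf x\rangle$ takes $m+1$ values on the tail. One query for each value determines all remaining labels, for a total of $O(d^2m)=O(d^2\log M)$ queries. ∎
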